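# The price of separability: Sharp bounds for distributed preprocessing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blocker and Meng (2013) showed that laboratories can reduce their data separately and without loss when their working models satisfy a distributed separability condition (DSC). We determine how much compression this guarantee can forgo. Consider $r$ laboratories with known, conditionally independent observation models. Suppose that the scientific density, relative to a product distribution, lies between $1-\rho$ and $1+\rho$ and is affine in $d$ bounded features of each laboratory's latent variable. Then $d$ numbers per laboratory are always lossless. We prove that, for fixed $d\ge2$ and $0<\rho<1$, the working models required by the DSC have worst-case linear dimension of exact order $r^{(d-1)/2}$.

The lower bound comes from an explicit model on a product of spheres, and it survives an error in total variation that does not shrink with $r$. When this model is observed through $m$ Student $t$ replicates per laboratory, the shortest smooth reports that the DSC can certify have length of order $\min\{m,r^{(d-1)/2}\}$. The shortest smooth lossless reports have length exactly $d$.

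*Keywords:* data compression; distributed separability; multiphase inference; nonnegative rank; sufficiency

## 1. How much compression does separability allow?

### 1.1. The problem

In distributed preprocessing, each laboratory observes a noisy version of its own latent variable. It adopts a working model for that variable and reports a statistic that is sufficient under this model. A downstream analyst then studies the reports under a joint scientific model.

Theorem 1 of Blocker and Meng (2013) guarantees that nothing is lost if every scientific distribution is a mixture of products of working distributions. This is the DSC. It can always be met by putting all point masses in the working models, so its value depends on whether it can be met with *small* ones. Blocker and Meng point out that the DSC is not necessary, and they place the compression it achieves between that of sufficiency for the latent variables and that of sufficiency for the parameter. They do not quantify where it falls.

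We answer this question for a class of models in which lossless compression is easy and dependence is bounded. Each laboratory enters the density affinely through $d$ features, and the density stays within $1\pm\rho$ of independence. Let $N(r,d,\rho)$ be the smallest linear dimension of working models with which the DSC can be met for each model in the class. We show that, for $r,d\ge2$ and $0<\rho<1$,

$$
\left(\frac{r}{4\log(2^d/\rho)}\right)^{(d-1)/2}
\le N(r,d,\rho)\le
\left(C\max\Big\{1,\frac{r}{\log(1/\rho)}\Big\}\right)^{(d-1)/2},
\tag{1.1}
$$

where $C$ is an absolute constant. We then show that, under Student $t$ noise, a large working model forces a long report. Thus a laboratory that relies on the DSC may have to retain more as the collaboration grows, although the same $d$ numbers would always have sufficed.

### 1.2. A motivating example

Consider an idealized version of the closure phase in radio interferometry (Jennison (1958)). There are $r$ baselines forming a loop. The phase on baseline $i$ is $\phi_i+a_i-a_{i+1}$, where $a_{r+1}=a_1$ and the station errors $a_1,\dots,a_r$ are uniform angles, independent of each other and of $\phi$. Write this phase as a unit complex number $X_i$. The errors cancel in the product $X_1\cdots X_r$. If that product has a cardioid distribution, then the joint density relative to the uniform distribution is

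$$
p_X(x\mid\theta)=1+\operatorname{Re}(\bar\theta\,x_1\cdots x_r),
\qquad \theta\in\mathbb C,\quad |\theta|\le\tfrac12 .
\tag{1.2}
$$

Each laboratory can report its posterior mean of $X_i$ under a uniform prior, and these two real numbers lose nothing. In contrast, the smallest dimension of working models satisfying the DSC lies between $\sqrt r/3$ and $\lceil\pi\sqrt r\,\rceil$. With enough Student $t$ replicates, the certified reports also have length of order $\sqrt r$. This remains true if the laboratories know both the scientific and the observation model and design their working models together.

### 1.3. Related work

The closest counterpart of the DSC is the hidden-variable criterion of Xu and Chen (2012) and Xu, Zhu and Chen (2013), which builds on Chen, Chen and Varshney (2012). It is likewise a sufficient condition for local statistics to be globally sufficient. Recent work on what to retain for an unspecified later analysis includes de Heide (2026) and Wakayama and Banerjee (2026). Our concern is the cost of meeting the DSC when the scientific model is known.

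That cost is a form of the gap between rank and nonnegative rank, whose connection with nested polytopes is classical (Yannakakis (1991), Cohen and Rothblum (1993)). Large gaps are known for matrices (Beasley and Laffey (2009), Kwan, Sauermann and Zhao (2022)). They require either growing rank or entries that vanish or approach zero. Here $d$ and $\rho$ may stay fixed, and the gap is caused by the number of laboratories. Our upper bound combines the nested-polytope idea with the approximation theorem of Naszódi, Nazarov and Ryabogin (2020), which refines Bronshtein and Ivanov (1975).

Sums of angles are familiar hard instances in multiparty communication (Buhrman et al. (1999)). The nearest lower bound that we know is due to Buhrman et al. (2006). For a promise problem on a cyclic group, they show that bounded-error protocols need an effective alphabet of order at least $r^{1/6}$ per party. A working model may contain a continuum of overlapping distributions, so we must bound linear dimension rather than count messages. We obtain the sharp exponent for this problem in every dimension $d\ge2$. The use of Clifford-type matrices to represent unit vectors is also borrowed from the quantum literature (Tsirelson (1980)).

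Finally, the dimension of smooth sufficient statistics is a classical subject (Barankin and Katz (1959); see Mattner (2000) for minimal sufficiency in location-scale families). We use its Jacobian method. The additional step is a rank bound that holds for every family of mixing distributions on the sphere.

## 2. Models, ranks and reports

### 2.1. The two-phase setting

Laboratory $i$ has a latent variable $X_i$ and observes $Y_i$. The scientific model $\{P_\theta\}$ gives the law of $X=(X_1,\dots,X_r)$, and

$$
p_Y(y\mid x)=\prod_{i=1}^r p_i(y_i\mid x_i).
$$

The densities $p_i$ are known. This includes the case in which independent nuisance parameters have been integrated out. Throughout, $r,d\ge2$ and $0<\rho<1$ unless stated otherwise, and

$$b=(d-1)/2 .$$

A *working model* $W_i$ is a set of probability distributions for $X_i$. Its *rank* $N_i\in\{1,2,\dots,\infty\}$ is the dimension of its linear span in the space of finite signed measures.

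**Definition 1.** A distribution $Q$ is *separable over* $W_1,\dots,W_r$ if

$$
Q=\int\bigotimes_{i=1}^r w_{i,\eta}\;\pi(d\eta)
\tag{2.1}
$$

for a probability measure $\pi$ and measurable kernels $\eta\mapsto w_{i,\eta}\in W_i$. The working models satisfy the *DSC* if every $P_\theta$ is separable over them.

Reports $S_i(Y_i)$ are *lossless* if they are jointly sufficient for $\theta$. They are *certified* if, for some working models satisfying the DSC, each $S_i$ is sufficient for the family of densities

$$
F_w(y_i)=\int p_i(y_i\mid x_i)\,w(dx_i),\qquad w\in W_i .
$$

Blocker and Meng's theorem says that certified reports are lossless.

A report with values in $\mathbb R^q$ has *length* $q$. A working model of finite rank $N$ always has a sufficient report of length $N-1$. Indeed, choose a basis $w_1,\dots,w_N$ from the model and report the first $N-1$ of the ratios $F_{w_a}/(F_{w_1}+\dots+F_{w_N})$.

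Lower bounds on length need some regularity, since even a continuous real function of many variables can be one-to-one off a null set (Denny (1964)). Very little is required.

**Definition 2.** A Borel report defined on a Euclidean space is *regular* if it is continuously differentiable on some nonempty open set.

### 2.2. Models that compress well

**Definition 3.** A scientific model belongs to $\mathcal M(r,d,\rho)$ if it has densities

$$
p_X(x\mid\theta)=1+f_\theta\big(s_1(x_1),\dots,s_r(x_r)\big)\in[1-\rho,1+\rho]
\tag{2.2}
$$

with respect to a product $\mu=\bigotimes_i\mu_i$ of probability measures. Here the $s_i$ are bounded measurable maps into $\mathbb R^d$, and $f_\theta$ is affine in each of its $r$ arguments.

The quantity $N(r,d,\rho)$ in (1.1) is the least $N$ such that each model in this class satisfies the DSC with some working models of ranks at most $N$.

Let $T_i(y_i)$ be the posterior mean of $s_i(X_i)$ under the prior $\mu_i$. Integrating one coordinate at a time gives

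$$
p_Y(y\mid\theta)=\big\{1+f_\theta(T_1,\dots,T_r)\big\}\prod_{i=1}^rF_{\mu_i}(y_i).
\tag{2.3}
$$

Hence the reports $T_i$, of length $d$, are lossless for all observation models. Equation (2.2) writes $P_\theta$ as a *signed* combination of products drawn from spaces of dimension at most $d+1$. The bounds (1.1) therefore measure the cost of requiring positivity in (2.1).

### 2.3. Closure models

To extend (1.2), define matrices $\gamma_d(x)$ of order $2^{d-1}$, linear in $x\in\mathbb R^d$, by

$$
\gamma_1(x)=x,\qquad
\gamma_{d+1}(x,u)=\begin{pmatrix}\gamma_d(x)&-uI\\ uI&\gamma_d(x)^\top\end{pmatrix}.
$$

Induction gives $\gamma_d(x)^\top\gamma_d(x)=\gamma_d(x)\gamma_d(x)^\top=|x|^2I$. Thus the map

$$\Phi(x_1,\dots,x_r)=\gamma_d(x_1)\cdots\gamma_d(x_r)e_1$$

is linear in each argument and satisfies

$$
|\Phi(x_1,\dots,x_r)|=\prod_{i=1}^r|x_i|.
\tag{2.4}
$$

Let $\sigma$ be the uniform distribution on the unit sphere $\mathbb S\subset\mathbb R^d$. The *closure model* has densities

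$$
p_X(x\mid\theta)=1+\langle\theta,\Phi(x)\rangle,
\qquad \theta\in\mathbb R^{2^{d-1}},\quad|\theta|\le\rho,
\tag{2.5}
$$

with respect to $\mu=\sigma^{\otimes r}$. These integrate to one because $\sigma$ has mean zero. The model belongs to $\mathcal M(r,d,\rho)$, and the dimension of its parameter does not depend on $r$. For $d=2$ and $\rho=1/2$ it is (1.2).

## 3. The price, from below and above

We ask three questions in turn. How large must the working models be? How small can they be made? And when does a large working model force a long report?

### 3.1. Forcing large working models

Write $\|P-Q\|=\sup_A|P(A)-Q(A)|$.

**Theorem 1.** *Let $W_1,\dots,W_r$ be working models on $\mathbb S$ with ranks $N_i$, and put $\kappa=\sum_iN_i^{-1/b}$, where infinite ranks contribute zero. There is a $\theta$ in the closure model such that every $Q$ separable over these working models satisfies*

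$$
\|P_\theta-Q\|\ge 2^{-d-1}\rho-\tfrac12e^{-\kappa/4}.
\tag{3.1}
$$

*In particular, the DSC for the closure model implies*

$$
\sum_{i=1}^rN_i^{-2/(d-1)}\le4\log(2^d/\rho).
\tag{3.2}
$$

*If the DSC holds only up to an error $2^{-d-2}\rho$ in total variation, then (3.2) holds with $2^{d+1}$ in place of $2^d$.*

By (2.4), a mixture can reproduce the mean of $\Phi$ only if its components locate most of the $X_i$ precisely. A working model of small rank cannot do this over the whole sphere. The proof makes this quantitative by an argument modeled on Shannon's lower bound in rate-distortion theory.

We need two lemmas. The first is the usual maximal-volume argument, as used for barycentric spanners by Awerbuch and Kleinberg (2008).

**Lemma 1.** *If $W$ has finite rank $N$, there is a probability measure $\bar w$ such that $w\le N\bar w$ for every $w\in W$.*

*Proof.* The closure of $W$ in its span is a compact set of probability measures. Choose $w_1,\dots,w_N$ in this set to maximize the absolute determinant in a fixed basis. By Cramér's rule, each $w\in W$ equals $\sum_ac_aw_a$ with $|c_a|\le1$. Take $\bar w=N^{-1}\sum_aw_a$. ∎

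**Lemma 2.** *For $z\in\mathbb S$ and $\lambda>0$,*

$$
\int e^{-\lambda|x-z|^2}\sigma(dx)\le\Big(\frac{2b}{e\lambda}\Big)^b .
$$

*Proof.* We first check that $\sigma\{|x-z|\le t\}\le t^{2b}/2$. It is enough to consider $t\le2$. For $d=2$ the probability is $(2/\pi)\arcsin(t/2)\le t/2$. For $d\ge3$, the variable $|x-z|^2/4$ has the $\mathrm{Beta}(b,b)$ distribution with $b\ge1$. Its density is at most $u^{b-1}/B(b,b)$, and

$$B(b,b)\ge2\int_0^{1/2}u^{b-1}2^{1-b}\,du=4^{1-b}/b .$$

The probability is therefore at most $t^{2b}/4$.

It follows that the integral in the lemma equals

$$\int_0^\infty e^{-u}\,\sigma\{|x-z|^2\le u/\lambda\}\,du\le\frac{1}{2\lambda^b}\int_0^\infty u^be^{-u}\,du .$$

Now use $u^be^{-u/2}\le(2b/e)^b$. ∎

*Proof of Theorem 1.* Since $|\Phi|=1$ on $\mathbb S^r$, some coordinate satisfies $\int\Phi_k^2\,d\mu\ge2^{1-d}$. Take $\theta=\rho e_k$, so that $\int\Phi_k\,dP_\theta\ge2^{1-d}\rho$. Let $Q$ have the form (2.1), and put $\delta=\|P_\theta-Q\|$. Let $M$ be the joint law of $(\eta,X)$ in this mixture, with expectation $E$.

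*Step 1: The components must be concentrated.* Let $\bar x_i(\eta)$ be the mean of $w_{i,\eta}$. Put $z_i=\bar x_i/|\bar x_i|$, using a fixed unit vector when $\bar x_i=0$, and define

$$\Delta=\tfrac12\sum_i|X_i-z_i(\eta)|^2 .$$

Then $E(\Delta\mid\eta)=\sum_i(1-|\bar x_i|)$. By multilinearity, (2.4), the inequality $u\le e^{u-1}$ and Jensen's inequality,

$$
2^{1-d}\rho-2\delta\le\int\Phi_k\,dQ
=E\,\Phi_k(\bar x_1,\dots,\bar x_r)
\le E\prod_i|\bar x_i|\le Ee^{-\Delta}.
$$

The Hahn decomposition gives a set $G$ such that $Q\le4\mu$ on $G$ and $Q\ge4\mu$ on $G^c$. Since $P_\theta\le2\mu$,

$$Q(G^c)\ge2P_\theta(G^c)\ge2Q(G^c)-2\delta .$$

Thus $Q(G^c)\le2\delta$. With $Z=E\{e^{-\Delta}1_G(X)\}$, we obtain

$$
2^{1-d}\rho\le4\delta+Z.
\tag{3.3}
$$

It remains to prove that $Z\le2e^{-\kappa/4}$, and we may assume $Z>0$.

*Step 2: Tilting the mixture.* Define $M'$ by $dM'/dM=e^{-\Delta}1_G/Z$, with expectation $E'$. Let $D$ denote Kullback–Leibler divergence. Put $H=D(M'\|M)$ and $v_i=E'|X_i-z_i|^2$. By the definition of $M'$,

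$$
\sum_iv_i+2H=2\log(1/Z).
\tag{3.4}
$$

Under $M'$, let $Q'$ be the law of $X$, let $q_i$ be the law of $X_i$, and let $w'_{i,\eta}$ be the law of $X_i$ given $\eta$. Set

$$C_i=E'D(w'_{i,\eta}\|w_{i,\eta}),\qquad D_i=D(q_i\|\sigma).$$

Divergence from a product measure is at least the sum of the marginal divergences. Applying this conditionally on $\eta$, and using the chain rule, gives $\sum_iC_i\le H$. Moreover, $Q'$ is carried by $G$, so

$$\sum_iD_i\le D(Q'\|\mu)\le D(Q'\|Q)+\log4\le H+\log4 .$$

Therefore

$$
\sum_i(C_i+D_i)\le2H+\log4.
\tag{3.5}
$$

*Step 3: Small rank limits concentration.* Suppose $N_i<\infty$, and take $\bar w_i$ from Lemma 1. For any probability measure $u$,

$$E'D(w'_{i,\eta}\|u)=E'D(w'_{i,\eta}\|q_i)+D(q_i\|u).$$

Using this identity for $u=\sigma$ and for $u=\bar w_i$, and then $w_{i,\eta}\le N_i\bar w_i$, we get

$$
E'D(w'_{i,\eta}\|\sigma)\le E'D(w'_{i,\eta}\|\bar w_i)+D_i\le\log N_i+C_i+D_i .
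$$

On the other hand, the variational inequality $D(w\|\sigma)\ge\int g\,dw-\log\int e^g\,d\sigma$ and Lemma 2 give, for every $\lambda>0$,

$$
E'D(w'_{i,\eta}\|\sigma)\ge-\lambda v_i+b\log\frac{e\lambda}{2b}.
$$

The left side is finite, so $v_i>0$. Choosing $\lambda=b/v_i$ and combining the last two displays yields

$$
v_i\ge\tfrac12N_i^{-1/b}e^{-(C_i+D_i)/b}\ge\tfrac12N_i^{-1/b}-(C_i+D_i).
\tag{3.6}
$$

The last step uses $e^{-u}\ge1-u$, $N_i\ge1$ and $2b\ge1$. The resulting bound also holds, trivially, when $N_i=\infty$.

Summing (3.6) and applying (3.4) and (3.5) gives $\kappa/2\le2\log(2/Z)$. Hence $Z\le2e^{-\kappa/4}$, and (3.3) gives (3.1). The other assertions follow by rearranging (3.1). ∎

The bound cannot be met by enlarging only a few working models. By (3.2) and Markov's inequality, the DSC forces

$$
N_i\ge\Big(\frac{r}{8\log(2^d/\rho)}\Big)^b
\quad\text{for at least half of the laboratories.}
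\tag{3.7}
$$

### 3.2. Building small ones

The sum in (3.2) also governs what can be achieved, for every model in the class and for unequal allocations of rank.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose that positive numbers $n_1,\dots,n_r$ satisfy*

$$
\max_in_i^{-1/b}\le\frac1C,\qquad \sum_in_i^{-1/b}\le\frac{\log(1/\rho)}C .
$$

*Then every model in $\mathcal M(r,d,\rho)$ satisfies the DSC with working models $W_i$ having at most $n_i$ members.*

*Proof.* Let $K_i$ be the closed convex hull of the range of $s_i$. Since $f_\theta$ is affine in each argument, $|f_\theta|\le\rho$ on $\prod_iK_i$.

Suppose that we have finite sets $V_i\subset\mathbb R^d$ such that

$$
K_i\subset\operatorname{conv}V_i,\qquad
1+f_\theta\ge0\ \text{ on }\prod_iV_i\ \text{ for every }\theta.
\tag{3.8}
$$

Triangulating $\operatorname{conv}V_i$ gives Borel functions $\lambda_{i,v}\ge0$ on it with $\sum_v\lambda_{i,v}(s)=1$ and $\sum_v\lambda_{i,v}(s)v=s$. Then

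$$
p_X(x\mid\theta)=\sum_{v\in\prod_iV_i}\{1+f_\theta(v)\}\prod_i\lambda_{i,v_i}(s_i(x_i)).
$$

Let $W_i$ consist of the nonzero measures $\lambda_{i,v}(s_i)\mu_i$, normalized to have mass one. The display writes $P_\theta$ as a nonnegative combination of their products. The weights sum to one because $P_\theta$ has mass one. Thus (3.8) gives the DSC with $|W_i|\le|V_i|$.

To construct $V_i$, we use the theorem of Naszódi, Nazarov and Ryabogin (2020). There is an absolute constant $A$, which we take to be at least $2$, with the following property. If $K\subset\mathbb R^n$, $n\ge2$, is a convex body with centroid zero and $0<\varepsilon<1/2$, then some polytope with at most $(A/\varepsilon)^{(n-1)/2}$ vertices lies between $(1-\varepsilon)K$ and $K$.

Apply this in the affine hull of $K_i$, with its centroid $o_i$ as origin, and dilate the polytope by $(1-\varepsilon_i)^{-1}$. We obtain a set $V_i$ with $K_i\subset\operatorname{conv}V_i$ and $|V_i|\le(A/\varepsilon_i)^b$. Each of its points has the form

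$$
v=\frac{s-\varepsilon_io_i}{1-\varepsilon_i},\qquad s\in K_i .
\tag{3.9}
$$

If $K_i$ has dimension zero or one, its extreme points have all these properties.

Expanding $f_\theta$ in each argument by (3.9) gives, on $\prod_iV_i$,

$$
|f_\theta|\le\rho\prod_i\frac{1+\varepsilon_i}{1-\varepsilon_i}\le\rho\exp\Big(3\sum_i\varepsilon_i\Big).
$$

Take $C=3A$ and $\varepsilon_i=An_i^{-1/b}\le1/3$. The right side is then at most one, and (3.8) holds. ∎

**Corollary 1.** *The bounds (1.1) hold. In particular:*

1. *For fixed $d$ and $\rho$, $N(r,d,\rho)$ is of exact order $r^{(d-1)/2}$.*
2. *For $\rho\le2^{-d}$, $N(r,d,\rho)^{2/(d-1)}$ is within absolute constant factors of $\max\{1,r/\log(1/\rho)\}$.*
3. *For model (1.2), the least value of $\max_iN_i$ compatible with the DSC lies between $\sqrt r/3$ and $\lceil\pi\sqrt r\,\rceil$.*

*Proof.* The bounds (1.1) follow from (3.2) and from Theorem 2 with equal $n_i$. They imply (1). They also imply (2), since there $\log(2^d/\rho)\le2\log(1/\rho)$.

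The lower bound in (3) follows from $4\log8<9$. For the upper bound, let $V_i$ be the vertices of a regular $n$-gon circumscribed about the unit circle, with $n=\lceil\pi\sqrt r\,\rceil$. Its vertices have modulus $1/\cos(\pi/n)$, and

$$\cos^r(\pi/n)\ge\{1-1/(2r)\}^r\ge1/2 .$$

Hence (3.8) holds. ∎

### 3.3. Turning rank into report length

Large rank need not imply a long report. With Gaussian replicates of known covariance, the sample mean is sufficient under every working model. We show that Student $t$ noise permits no such reduction.

Suppose that $X_i\in\mathbb S$ and that laboratory $i$ observes

$$
Y_{ij}=X_i+\epsilon_{ij}\in\mathbb R^d,\qquad j=1,\dots,m.
\tag{3.10}
$$

The errors are independent of each other and of $X$, with density proportional to $(\nu+|\epsilon|^2)^{-\alpha}$. Here $\nu>0$ is known and $\alpha=(\nu+d)/2$.

**Theorem 3.** *Under (3.10), every regular sufficient report for a working model of rank $N\le\infty$ on $\mathbb S$ has length at least $\min\{m,N-1\}$. In particular, when $m\ge N-1$, the minimum length is exactly $N-1$.*

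The proof uses a standard rank argument and a version of the generalized Wronskian criterion. We include both for completeness.

**Lemma 3.** *Let $R:\mathbb R^n\to\mathbb R^k$ be real analytic, with derivative of rank $k$ at some point. If $R$ is almost everywhere a function of a regular report $S$, then $S$ has length at least $k$.*

*Proof.* On some open set, $S$ is continuously differentiable and its derivative has a constant rank $q$, which is at most its length. The constant rank theorem gives $C^1$ coordinates $(u,v)$ on a box, with $u\in\mathbb R^q$, in which $S$ depends only on $u$. This change of coordinates preserves null sets. By Fubini's theorem, $R(u,v)=R(u,v')$ for almost all $(u,v,v')$, and by continuity for all of them. So the derivative of $R$ has rank at most $q$ on an open set. By analyticity this holds everywhere, and $q\ge k$. ∎

Call a set of multi-indices a *lower set* if it contains $\beta'$ whenever it contains $\beta$ and $\beta'\le\beta$ coordinatewise.

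**Lemma 4.** *Let $B\subset\mathbb R^d$ be an open ball and let $J:B\to\mathbb R^{k+1}$ be real analytic. Suppose that the derivatives $\partial^\beta J$ of all orders span $\mathbb R^{k+1}$ at some point. Then there are a lower set $\Gamma$ of size $k+1$ and a point $t^*\in B$ such that $\{\partial^\beta J(t^*):\beta\in\Gamma\}$ is a basis.*

*Proof.* Work over the field of fractions of the real analytic functions on $B$. Order the multi-indices by total degree and then lexicographically. Let $\Gamma$ consist of those $\beta$ for which $\partial^\beta J$ is not in the span of the earlier derivatives. The corresponding derivatives form a basis over this field. Hence $|\Gamma|=k+1$, and their determinant is nonzero at some $t^*$.

If $\beta\notin\Gamma$, differentiating the relation that expresses $\partial^\beta J$ through earlier derivatives shows that $\beta+e_l\notin\Gamma$ for every $l$. So $\Gamma$ is a lower set. ∎

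*Proof of Theorem 3.* We omit the index $i$. Put $k=\min\{m,N-1\}$, and assume $k\ge1$. Choose linearly independent members $w_0,\dots,w_k$ of the working model. The map

$$R=(F_{w_1}/F_{w_0},\dots,F_{w_k}/F_{w_0})$$

is real analytic on $\mathbb R^{md}$. By the factorization theorem, it is almost everywhere a function of any sufficient report. By Lemma 3, it is enough to show that its derivative has rank $k$ somewhere.

For $x\in\mathbb S$,

$$
\nu+|y_j-x|^2=(\nu+1+|y_j|^2)(1-\langle t_j,x\rangle),
\qquad t_j=\frac{2y_j}{\nu+1+|y_j|^2}.
$$

Near $y_j=0$ we may use $t_j$ as coordinates, ranging over a ball $B$ about zero of radius less than one. The factors not involving $x$ cancel in $R$. Write

$$
\mathbf w[g]=\Big(\int g\,dw_a\Big)_{a=0}^k,\qquad
L(x)=\prod_{j=1}^m(1-\langle t_j,x\rangle)^{-\alpha}.
$$

The derivative of $R$ has rank $k$ exactly when $\mathbf w[L]$ and its first partial derivatives span $\mathbb R^{k+1}$. Thus we need a configuration $(t_1,\dots,t_m)$ at which the vectors

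$$
\mathbf w[L],\qquad
\mathbf w\Big[\frac{x_lL}{1-\langle t_j,x\rangle}\Big]
\quad(1\le j\le m,\ 1\le l\le d)
\tag{3.11}
$$

span $\mathbb R^{k+1}$.

Consider $J(t)=\mathbf w[(1-\langle t,x\rangle)^{-m\alpha}]$. Its derivative $\partial^\beta J(t)$ is a positive multiple of

$$
\mathbf w\big[x^\beta(1-\langle t,x\rangle)^{-m\alpha-|\beta|}\big].
\tag{3.12}
$$

At $t=0$ these are the moment vectors of $w_0,\dots,w_k$. They span $\mathbb R^{k+1}$, because a signed measure on $\mathbb S$ is determined by its moments. Take $\Gamma$ and $t^*$ from Lemma 4.

Remove a maximal element of $\Gamma$, leaving a lower set $\Lambda$ of size $k\le m$. For small $h>0$, place $k$ of the $t_j$ at the points $t^*+h\beta$, $\beta\in\Lambda$, and place the others at $t^*$. As $h\to0$, $L$ converges uniformly to $(1-\langle t^*,x\rangle)^{-m\alpha}$, so $\mathbf w[L]\to J(t^*)$.

Now let $\beta\in\Gamma\setminus\{0\}$, and choose $l$ with $\beta_l>0$. Then $\beta-e_l\in\Lambda$. Consider the forward difference of order $\beta-e_l$ and step $h$ of the function

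$$t\mapsto \frac{x_l}{1-\langle t,x\rangle}$$

at $t^*$. Because $\Lambda$ is a lower set, this difference uses only points among the $t_j$. After division by $h^{|\beta|-1}$, it converges uniformly in $x\in\mathbb S$ to

$$(|\beta|-1)!\,x^\beta(1-\langle t^*,x\rangle)^{-|\beta|}.$$

Multiply by $L$ and apply $\mathbf w$. This gives a linear combination of the vectors (3.11) that converges to a positive multiple of (3.12) at $t^*$.

The span of (3.11) therefore contains $k+1$ vectors that converge to a basis, so it is all of $\mathbb R^{k+1}$ for small $h$. This proves the lower bound. The report of length $N-1$ from Section 2.1 is analytic under (3.10), which proves the last assertion. ∎

We can now compare what the DSC certifies with what is possible, in a single fully specified experiment.

**Theorem 4.** *Consider the closure model (2.5), observed through (3.10).*

1. *There are regular lossless reports of length $d$. In any collection of regular lossless reports, every report has length at least $d$.*
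2. *In any collection of regular certified reports, at least half have length at least*
$$
\min\Big\{m,\ \Big(\frac{r}{8\log(2^d/\rho)}\Big)^{(d-1)/2}-1\Big\}.
$$
3. *The smallest possible maximum length of a collection of regular certified reports is of exact order $\min\{m,r^{(d-1)/2}\}$, with constants depending only on $d$ and $\rho$.*

*Proof.* By (2.3), the posterior means $T_i$ of $X_i$ under $\sigma$ are lossless, and they are real analytic. In the coordinates of the preceding proof, the derivative of $T_i$ with respect to $t_1$ at the origin is $\alpha\int xx^\top\sigma(dx)=(\alpha/d)I$. Thus $T_i$ has derivative of rank $d$ somewhere, and $T_i\ne0$ almost everywhere.

Let $S_1,\dots,S_r$ be regular and lossless. The likelihood ratio of $\theta$ to $0$ is $1+\langle\theta,\Phi(T_1,\dots,T_r)\rangle$. Hence $\Phi(T_1,\dots,T_r)$ is almost everywhere a function of $(S_1,\dots,S_r)$. By Fubini's theorem, we can fix the data of all laboratories $j\neq i$ so that each $T_j\ne0$ and this relation holds for almost every $y_i$. By (2.4), $\Phi$ is then an injective linear function of its $i$th argument. So $T_i$ is almost everywhere a function of $S_i$, and Lemma 3 proves (1).

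Assertion (2) follows from (3.7) and Theorem 3.

Certified reports are lossless, so (1) and (2) together give the lower bound in (3). For the upper bound, take the working models of Theorem 2 with equal $n_i$. Each laboratory reports either the $N_i-1$ ratios of Section 2.1 or its $md$ raw numbers, whichever is shorter. ∎

Once $r$ exceeds a constant multiple of $m^{2/(d-1)}$, at least half of the laboratories can therefore compress by at most a factor $d$ under the DSC. The optimal lossless reports compress by a factor $m$.

The gap is not confined to experiments with vanishing information. At $\theta=0$, the trace of the Fisher information is

$$E|\Phi(T_1,\dots,T_r)|^2=\big(1-E|X_1-T_1|^2\big)^r .$$

For fixed $d$ and $\nu$, the Bayes risk $E|X_1-T_1|^2$ is $O(1/m)$, by comparison with coordinatewise medians truncated to $[-1,1]$. The trace thus stays bounded away from zero when $m$ is at least a large enough multiple of $r$.

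### 3.4. When the price stays bounded

The restriction $d\ge2$ is necessary. If $d=1$, each $K_i$ is an interval and its endpoints satisfy (3.8). Working models of rank at most two then suffice for every $r$.

Growth with $r$ also requires interactions of growing order.

**Proposition 1.** *Suppose that a model in $\mathcal M(r,d,\rho)$ has each $f_\theta$ equal to a sum of terms that are affine in each argument and involve at most $k\ge1$ laboratories. Then the DSC can be met with ranks at most*

$$
\Big(C'\max\Big\{1,\frac{k^2}{\log^2(1/\rho)}\Big\}\Big)^{(d-1)/2},
$$

*where $C'$ is an absolute constant.*

*Proof.* Use (3.9) with a common $\varepsilon\le1/4$. Each point of $\prod_iV_i$ is $o+(s-o)/(1-\varepsilon)$, with $o=(o_1,\dots,o_r)$ and $s\in\prod_iK_i$. The polynomial $t\mapsto f_\theta(o+t(s-o))$ has degree at most $k$ and is bounded by $\rho$ on $[0,1]$. By the extremal property of Chebyshev polynomials, its absolute value at $t=(1-\varepsilon)^{-1}$ is at most

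$$\rho\Big(\frac{1+\sqrt\varepsilon}{1-\sqrt\varepsilon}\Big)^k\le\rho e^{3k\sqrt\varepsilon}.$$

The choice $\sqrt\varepsilon=\min\{1/2,\log(1/\rho)/(3k)\}$ gives (3.8). ∎

## 4. Implications and open questions

Within the class studied here, and for fixed $d$ and $\rho$, the DSC costs only a bounded amount when interactions have bounded order. When the signal lies in a relation among many laboratories, it can cost a power of their number. The factorization (2.3) then gives a much shorter report, and Theorem 4 shows that for the closure model no regular lossless report can improve on it.

The lower bound relies on the working models being specified for the latent variables, before noise is added. This is what makes the DSC valid for all observation models at once. A hidden-variable criterion imposed directly on the observations, as in Xu and Chen (2012), may take the lossless reports themselves as the hidden variable. Our bound does not apply to it.

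Three quantitative questions remain open.

- For fixed $\rho$ and growing $d$, the bases of the two bounds in (1.1) differ by a factor of order $d$.
- The bounds do not determine the growth of $N(r,d,\rho)$ as $\rho\to1$.
- For interactions of order $k$, with $d$ and $\rho$ fixed, Theorem 1 with $r=k$ and Proposition 1 place the worst-case rank between orders $k^{(d-1)/2}$ and $k^{d-1}$. We do not know the correct exponent.

## References

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. System Sci.* **74** 97–114.

Barankin, E.W. and Katz, M. (1959). Sufficient statistics of minimal dimension. *Sankhyā* **21** 217–246.

Beasley, L.B. and Laffey, T.J. (2009). Real rank versus nonnegative rank. *Linear Algebra Appl.* **431** 2330–2335.

Blocker, A.W. and Meng, X.-L. (2013). The potential and perils of preprocessing: Building new foundations. *Bernoulli* **19** 1176–1211.

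Bronshtein, E.M. and Ivanov, L.D. (1975). The approximation of convex sets by polyhedra. *Siberian Math. J.* **16** 852–853.

Buhrman, H., van Dam, W., Høyer, P. and Tapp, A. (1999). Multiparty quantum communication complexity. *Phys. Rev. A* **60** 2737–2741.

Buhrman, H., Høyer, P., Massar, S. and Röhrig, H. (2006). Multipartite nonlocal quantum correlations resistant to imperfections. *Phys. Rev. A* **73** 012321. arXiv:quant-ph/0410139.

Chen, H., Chen, B. and Varshney, P.K. (2012). A new framework for distributed detection with conditionally dependent observations. *IEEE Trans. Signal Process.* **60** 1409–1419.

de Heide, R. (2026). Statistical reduction before the target is known: Two boundary results. arXiv:2609.05286.

Denny, J.L. (1964). A continuous real-valued function on $E^n$ almost everywhere 1-1. *Fund. Math.* **55** 95–99.

Jennison, R.C. (1958). A phase sensitive interferometer technique for the measurement of the Fourier transforms of spatial brightness distributions of small angular extent. *Mon. Not. R. Astron. Soc.* **118** 276–284.

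Cohen, J.E. and Rothblum, U.G. (1993). Nonnegative ranks, decompositions, and factorizations of nonnegative matrices. *Linear Algebra Appl.* **190** 149–168.

Kwan, M., Sauermann, L. and Zhao, Y. (2022). Extension complexity of low-dimensional polytopes. *Trans. Amer. Math. Soc.* **375**. arXiv:2006.08836.

Mattner, L. (2000). Minimal sufficient statistics in location-scale parameter models. *Bernoulli* **6** 1121–1134.

Naszódi, M., Nazarov, F. and Ryabogin, D. (2020). Fine approximation of convex bodies by polytopes. *Amer. J. Math.* **142** 809–820. arXiv:1705.01867.

Tsirelson, B.S. (1980). Quantum generalizations of Bell's inequality. *Lett. Math. Phys.* **4** 93–100.

Wakayama, T. and Banerjee, S. (2026). Coherent amortized evidence synthesis for hierarchical Bayesian models. arXiv:2612.02128.

Xu, G. and Chen, B. (2012). The sufficiency principle for decentralized data reduction. arXiv:1207.3265.

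Xu, G., Zhu, S. and Chen, B. (2013). Decentralized data reduction with quantization constraints. arXiv:1306.1187.

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* **43** 441–466.
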